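\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks[1]

\title{Scaled L-BFGS at a kink:\\ how much memory is enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study L-BFGS-$m$, with its standard scaling and an Armijo--Wolfe line
search, on nonsmooth functions. Asl and Overton analyzed the case $m=1$ for
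$f(x)=a\abs{x^{(1)}}+\sum_{i=2}^nx^{(i)}$. For every $m\ge2$ and every
Armijo parameter $c_1\le1/2$, we determine how large $a$ can be before some
Armijo--Wolfe run fails. Up to absolute constant factors, the critical value
of $a^2$ is $(n-1)\sum_{i=0}^{m-1}\bigl(\frac{1+c_1}{1-c_1}\bigr)^i$.
The success guarantee holds at every kink formed by the maximum of two
affine functions. For fixed $c_1$, the memory it requires is logarithmic in
the reciprocal of the slope along the kink, whatever the dimension.

We also treat arbitrary piecewise linear functions and norms, assuming that
the run has infinitely many stretches in which the steplengths are not small
on average and the scaling factor grows by at most a fixed factor. For
piecewise linear functions, the slope along the kink at a limit of the
iterates is then $O(\sqrt{(\log m)/m})$. For norms, the iterates then
converge to the minimizer if $m$ is large enough.

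Finally, we show that scaled L-BFGS-1 with the bracketing line search fails
near every nondegenerate nonsmooth minimizer of a maximum of two smooth
convex functions of $n\ge2$ variables, from all starting points outside a
thin cusp.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In two papers~\cite{AO2021,AO2026}, Asl and Overton analyzed memoryless
BFGS, or L-BFGS-1, on the function
\begin{equation}
 f(x)=a\abs{x^{(1)}}+\sum_{i=2}^n x^{(i)},\qquad
 n\ge2,\quad r:=n-1,\quad a\ge\sqrt r.
 \label{eq:model}
\end{equation}
A method should discover that $f$ is unbounded below. They proved that the
unscaled method always does so, whereas the scaled method, with a standard
bracketing line search, converges to a point on the kink $x^{(1)}=0$
whenever $a\ge\sqrt{3r}$.

The method used in practice is scaled and stores $m>1$ updates. Experiments
in~\cite{AO2021,AO2020} indicate that it also breaks down at kinks, and that
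the value of $a$ at which it starts to do so grows with $m$. Those papers
leave open how much memory is needed, and what happens for other functions.
More is known about full BFGS. Xie and W\"achter~\cite{XW2017} proved its
success on unbounded convex functions with two linear pieces.
Xie~\cite{Xie2026} proved its convergence on all norms, extending a result
of Guo and Lewis~\cite{GL2018}, and found a convex piecewise linear function
on which it fails. These proofs use the fact that each matrix is an update
of the previous one, which is not true of L-BFGS. Gebken~\cite{Geb2025}
treats general quasi-Newton methods, but assumes that their matrices
asymptotically annihilate the gradient jumps and keep their other
eigenvalues bounded above and away from zero.

Our main result determines the worst-case effect of memory
on~\eqref{eq:model}. With $c_1$ denoting the Armijo parameter, put
\begin{equation}
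 \sigma:=\frac{1+c_1}{1-c_1},\qquad
 K_m:=\sum_{i=0}^{m-1}\sigma^i,\qquad
 C_\sigma:=(1+\sigma)\exp(4\sigma^4).
 \label{eq:Km}
\end{equation}
Let $a_m$ be the infimum of the values of $a$ for which some Armijo--Wolfe
run of scaled L-BFGS-$m$ fails. Sections~\ref{sec:success}
and~\ref{sec:failure} prove that, for all $m\ge2$,
\begin{equation}
 \max\{m-1,\;K_m/C_\sigma\}\;\le\;\frac{a_m^2}{r}\;\le\;300\,K_m .
 \label{eq:threshold}
\end{equation}
The constant $C_\sigma$ is bounded for $c_1\le1/2$, and is less than $110$
for the usual choice $c_1=10^{-4}$. Hence, for $c_1\le1/2$, the memory that
guarantees success is of order $c_1^{-1}\log(1+c_1a^2/r)$. The success
guarantee is proved for every kink formed by the maximum of two affine
functions, with no assumption on the run.

Section~\ref{sec:general} gives guarantees for all piecewise linear
functions and all norms. These do need a hypothesis on the steplengths and
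scaling factors, and the memory they require grows with the dimension of the
kink or, for norms, of the space. Section~\ref{sec:memoryless} shows that
the failure found in~\cite{AO2021} does not depend on the linearity,
symmetry or unboundedness of~\eqref{eq:model}. Scaled L-BFGS-1 with the
bracketing line search stalls near every nondegenerate nonsmooth minimizer
of a maximum of two smooth convex functions.

Our starting point is the recurrence for $m=1$ in~\cite{AO2021}, together
with an idea from the unscaled proof in~\cite{AO2026}: the existence of the
next step constrains the current one. For $m>1$ the recurrence involves the
steplengths. The key to the success theorem is to sum it over the whole run
with suitably growing weights.

\subsection{Scaled L-BFGS}

Let $f:\R^n\to\R$ be locally Lipschitz and differentiable at $x_0$. We write
$g_k=\nabla f(x_k)$ and
\[
 x_{k+1}=x_k+s_k,\quad s_k=t_kd_k,\quad y_k=g_{k+1}-g_k,\quad
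 h_k=s_k^Ty_k,\quad V_k=I-\frac{y_ks_k^T}{h_k}.
\]
The direction is $d_k=-H_kg_k$, with $H_0=I$. For $k\ge1$, let
$k^-=\max\{k-m,0\}$. The matrix $H_k$ is obtained from
\[
 \gamma_kI,\qquad \gamma_k=h_{k-1}/\norm{y_{k-1}}^2,
\]
by applying the updates $H\mapsto V_j^THV_j+s_js_j^T/h_j$ for
$j=k^-,\ldots,k-1$; see~\cite{LN1989} or~\cite[Section~7.2]{NW2006}.
Multiplying $f$ by a positive constant changes the length of $d_0$ and has
no other effect on the method.

\subsection{Line search conditions and basic facts}
\label{sec:linesearch}

Fix $0<c_1<c_2<1$ and put $q_k=-g_k^Td_k$. A steplength $t_k>0$ is an
Armijo--Wolfe step if
\begin{align}
 f(x_{k+1})&\le f(x_k)-c_1t_kq_k,\label{eq:armijo}\\
 g_{k+1}\text{ exists and }\ g_{k+1}^Td_k&\ge-c_2q_k.\label{eq:wolfe}
\end{align}
A \emph{run} is any sequence of iterates generated with such steps.
Following~\cite{AO2021}, a run on a convex function that is unbounded below
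\emph{fails} if it is infinite and $f(x_k)$ is bounded below. It
\emph{succeeds} if $f(x_k)\to-\infty$, or if it ends at a direction along
which $f$ is unbounded below and no Armijo--Wolfe step exists. The
\emph{bracketing line search}~\cite{LO2013,AO2021} starts from $t=1$,
doubles $t$ while \eqref{eq:armijo} holds and \eqref{eq:wolfe} fails, and
bisects once \eqref{eq:armijo} has failed.

Define $p_k=g_{k+1}^Ts_k/h_k$. The Wolfe condition and the secant equation
$H_ky_{k-1}=s_{k-1}$ give
\begin{equation}
 h_k\ge(1-c_2)t_kq_k,\qquad t_kq_k=(1-p_k)h_k,\qquad
 y_{k-1}^Td_k=-p_{k-1}h_{k-1}.
 \label{eq:basic}
\end{equation}
In particular $H_k$ is positive definite and $p_k<1$. We also use the
quantities from the first loop of the two-loop recursion: $z_{k,k}=g_k$ and,
for $j<k$,
\begin{equation}
 \alpha_{j,k}=\frac{s_j^Tz_{j+1,k}}{h_j},\qquad
 z_{j,k}=V_jz_{j+1,k}=z_{j+1,k}-\alpha_{j,k}y_j .
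 \label{eq:twoloop}
\end{equation}
The vector $z_{j,k}$ is an affine combination of $g_j,\ldots,g_k$, and
$s_j^Tz_{j,k}=0$ for $j<k$. Expanding the updates gives
\begin{equation}
 q_k=\gamma_k\norm{z_{k^-,k}}^2+\sum_{j=k^-}^{k-1}h_j\alpha_{j,k}^2 .
 \label{eq:q}
\end{equation}

\section{Success of scaled L-BFGS with enough memory}
\label{sec:success}

Let $g_+\ne g_-$ be vectors in $\R^n$, and consider
\begin{equation}
 f(x)=\max\{g_+^Tx,\,g_-^Tx\},\qquad
 \eps:=\frac{\dist(0,\aff\{g_+,g_-\})}{\norm{g_+-g_-}} .
 \label{eq:twopiece}
\end{equation}
We call $\eps$ the \emph{slope} of the kink. It is the steepest rate of
descent along the kink, relative to the jump of the gradient across it.
For~\eqref{eq:model} we have $4\eps^2=r/a^2$.

\begin{theorem}
\label{thm:success}
Let $m\ge2$, and suppose that
\begin{equation}
 4\eps^2(m-1)>1\qquad\text{or}\qquad 4\eps^2K_m>C_\sigma .
 \label{eq:enough}
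\end{equation}
Then scaled L-BFGS-$m$ succeeds on~\eqref{eq:twopiece}, with any
Armijo--Wolfe line search and from any starting point off the kink. More
generally, no infinite run on any locally Lipschitz function can converge to
a point near which that function is the maximum of two affine functions with
gradients $g_+$ and $g_-$.
\end{theorem}

We first reduce the method to a scalar recurrence. Normalize $f$ so that
$\norm{g_+-g_-}=1$, and let $v_k=\abs{(g_+-g_-)^Tx_k}$ be the distance from
$x_k$ to the kink. The Wolfe condition forces every step to cross the kink.
For a step that does so, $y_k^Tx_k=-v_k$ and $y_k^Tx_{k+1}=v_{k+1}$, and
therefore
\begin{equation}
 h_k=\gamma_{k+1}=v_k+v_{k+1},\qquad
 f(x_k)-f(x_{k+1})=(1-p_k)h_k-v_{k+1}.
 \label{eq:geometry}
\end{equation}
The Armijo condition is then equivalent to
\begin{equation}
 v_{k+1}\le(1-c_1)(1-p_k)h_k .
 \label{eq:armijov}
\end{equation}

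\begin{lemma}
\label{lem:recurrence}
Let $k\ge1$ and suppose that steps $0,\ldots,k-1$ cross the kink. The ray
from $x_k$ along $d_k$ crosses the kink if and only if $p_{k-1}>0$. If step
$k$ crosses it, then the numbers $\delta_j:=1-p_{j-1}-p_j$ satisfy
\begin{equation}
 p_{k-1}\gamma_k\delta_k
 =\gamma_k\norm{\hat g_{k^-}}^2+\sum_{j=k^-+1}^{k-1}\gamma_j\delta_j^2,
 \qquad \hat g_j:=g_{j+1}-p_jy_j .
 \label{eq:recurrence}
\end{equation}
\end{lemma}

\begin{proof}
The first statement follows from $y_{k-1}^Tx_k=v_k>0$ and~\eqref{eq:basic}.

The vector $\hat g_j$ is the only point of the line $\aff\{g_+,g_-\}$ that
is orthogonal to $s_j$. Hence $z_{j,k}=\hat g_j$ for all $j<k$. Since the
gradients alternate, $\hat g_{j+1}=g_j+p_{j+1}y_j$. Thus
$\alpha_{k-1,k}=p_{k-1}$ and $\alpha_{j,k}=-\delta_{j+1}$ for $j\le k-2$,
and \eqref{eq:q} becomes
\[
 q_k=\gamma_kp_{k-1}^2+\gamma_k\norm{\hat g_{k^-}}^2
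     +\sum_{j=k^-+1}^{k-1}\gamma_j\delta_j^2 .
\]
On the other hand $y_k=-y_{k-1}$, so \eqref{eq:basic} gives
$h_k=t_kp_{k-1}\gamma_k$ and $q_k=(1-p_k)p_{k-1}\gamma_k$. Comparing the two
expressions for $q_k$ proves~\eqref{eq:recurrence}.
\end{proof}

For $m=1$ and the function~\eqref{eq:model}, the sum
in~\eqref{eq:recurrence} is empty and we recover
\cite[equation~(27)]{AO2021}.

\begin{proof}[Proof of Theorem~\ref{thm:success}]
If a search ray crosses the kink, any point just beyond the crossing is an
Armijo--Wolfe step, provided that the Wolfe condition holds on the other
piece. In every other case $f$ is unbounded below along the ray. So a finite
run succeeds. We assume that a run fails, and show that both inequalities
in~\eqref{eq:enough} are false.

By Lemma~\ref{lem:recurrence}, $0<p_k<1$ for all $k$. Since
$\norm{\hat g_j}\ge\eps$, we have, for $k\ge1$,
\begin{equation}
 0\le\delta_k<1,\qquad
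 \gamma_k\delta_k\ge\eps^2\gamma_k+\sum_{j=k^-+1}^{k-1}\gamma_j\delta_j^2 .
 \label{eq:ineq}
\end{equation}
Put $\kappa=c_1/(1-c_1)$, so that $\sigma=1+2\kappa$, and put
$e_k=p_{k-1}v_k$. By \eqref{eq:armijo}, \eqref{eq:geometry}
and~\eqref{eq:armijov},
\begin{equation}
 \kappa v_{k+1}\le f(x_k)-f(x_{k+1})=e_k-e_{k+1}+\delta_kv_k .
 \label{eq:linear}
\end{equation}
As $f(x_k)$ is bounded below, $\sum v_k$ and $\sum\gamma_k$ are finite.

\emph{Summing with weights.}
Suppose that $K>0$ and that positive weights $W_k$ satisfy
\[
 A:=\sum_{k\ge1}W_k\gamma_k<\infty,\qquad
 \sum_{i=1}^{m-1}W_{k+i}\ge KW_k\quad(k\ge1).
\]
Let $E=\sum_{k\ge1}W_k\gamma_k\delta_k$. Multiply~\eqref{eq:ineq} by $W_k$,
sum over $k$, and use the Cauchy--Schwarz inequality:
\[
 E\ge\eps^2A+K\sum_{k\ge1}W_k\gamma_k\delta_k^2\ge\eps^2A+KE^2/A .
\]
So $u=E/A$ satisfies $u\ge\eps^2+Ku^2$, which implies
\begin{equation}
 4\eps^2K\le1\qquad\text{and}\qquad KE\le A .
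 \label{eq:weighted}
\end{equation}
The choice $W_k=1$ already gives $4\eps^2(m-1)\le1$.

\emph{Growing weights.}
Define
\[
 \kappa'=\max\Bigl\{0,\ \kappa-\frac{2\sigma^4}{m-1}\Bigr\},\qquad
 R=1+2\kappa',\qquad
 R_k=\min\Bigl\{1+\frac{\kappa'}{p_{k-1}},\ \sigma^2\Bigr\},
\]
and let $U_1=1$ and $U_k=R_kU_{k-1}$. We have $R_kR_{k+1}\ge R^2$. This is
clear if one factor equals $\sigma^2$. Otherwise the product is at least
$(1+\kappa'/\sqrt{p_{k-1}p_k})^2$, and $p_{k-1}+p_k\le1$. Consequently
$U_{k+i}\ge R^{i-1}U_k$ for $i\ge1$.

We claim that $\sum U_k\gamma_k<\infty$. If $\kappa'=0$, then $U_k=1$ and
there is nothing to prove. Otherwise fix $N$ and take the bounded,
nondecreasing weights $W_k=U_{\min\{k,N\}}$. For these,
\eqref{eq:weighted} gives $(m-1)E\le A$. Also
$W_{k+1}e_{k+1}\le W_k(e_{k+1}+\kappa'v_{k+1})$, so \eqref{eq:linear} and
$v_k\le\gamma_k$ yield
\[
 (\kappa-\kappa')W_kv_{k+1}\le W_ke_k-W_{k+1}e_{k+1}+W_k\gamma_k\delta_k .
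\]
Sum over $k\ge1$ and write $B=\sum_{k\ge1}W_kv_{k+1}$. We obtain
\[
 2\sigma^4B\le(m-1)e_1+A .
\]
From $\gamma_k=v_{k-1}+v_k$ and $W_{k+1}\le\sigma^2W_k$ we also get
\[
 A\le v_0+(1+\sigma^2)(v_1+\sigma^2B).
\]
Since $\sigma^2+\sigma^4<2\sigma^4$, these two inequalities bound $B$ and
$A$ independently of $N$. Letting $N\to\infty$ proves the claim.

We may now apply~\eqref{eq:weighted} to the weights $U_k$, with
$K=\sum_{i=0}^{m-2}R^i$. Since
$\sigma\le R\bigl(1+4\sigma^4/(m-1)\bigr)$,
\[
 K_m\le(1+\sigma)\sum_{i=0}^{m-2}\sigma^i\le C_\sigma K .
\]
Hence $4\eps^2K_m\le C_\sigma$, which proves the first statement.

For the second statement, suppose that an infinite run converges to such a
point. From some index $k_0$ on, the gradients alternate between $g_+$ and
$g_-$. So the limit lies on the kink, and we may take it to be the origin.
The proof of Lemma~\ref{lem:recurrence} uses only the stored pairs and the
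current step, and therefore applies for $k\ge k_0+m$. If this index is
renumbered as $1$, then \eqref{eq:ineq} and~\eqref{eq:linear} hold for all
$k\ge1$, and we reach the same contradiction.
\end{proof}

\section{Failure of scaled L-BFGS with too little memory}
\label{sec:failure}

We now show that Theorem~\ref{thm:success} is sharp up to constant factors,
which completes the proof of~\eqref{eq:threshold}.

\begin{theorem}
\label{thm:failure}
Let $m\ge1$, $a^2\ge300\,rK_m$ and $\omega=\sigma(1+1/m)$. Apply scaled
L-BFGS-$m$ to~\eqref{eq:model} from any point with $x_0^{(1)}\ne0$. At every
iteration there is an Armijo--Wolfe step with
$x_{k+1}^{(1)}=-x_k^{(1)}/\omega$. With these steps the iterates converge to
a point on the kink, so the method fails.
\end{theorem}

\begin{proof}
We keep the normalization of Section~\ref{sec:success}. Let
$K=\sum_{i=0}^{m-1}\omega^i$. Then $m\le K\le3K_m$, so
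\begin{equation}
 K\eps^2\le1/400 .
 \label{eq:small}
\end{equation}
Put $w_k=1/2-p_k$. For~\eqref{eq:model}, the midpoint of $g_+$ and $g_-$ is
orthogonal to $g_+-g_-$ and has norm $\eps$. Hence
$\norm{\hat g_k}^2=\eps^2+w_k^2$. The direction $d_0=-g_0$ points toward the
kink and gives $w_0=2\eps^2$. For $j\le0$, define $w_j=(-1)^jw_0$ and
$\delta_j=0$, so that $\delta_j=w_{j-1}+w_j$ for all $j$. As long as
$p_{k-1}>0$, the prescribed step $k$ can be taken, and
Lemma~\ref{lem:recurrence} gives
\begin{equation}
 p_{k-1}\delta_k=\eps^2+w_{k-m}^2+\sum_{i=1}^{m-1}\omega^i\delta_{k-i}^2
 \qquad(k\ge1).
 \label{eq:symmetric}
\end{equation}
Define
\[
 b_k=(-1)^k(w_k-w_{k-1}),\qquad
 D_k=\abs{b_k-b_{k-1}}=\abs{\delta_k-\delta_{k-1}} .
\]
For $j\le0$ we have $b_j=4\eps^2$ and $D_j=0$. We prove by induction on
$N\ge1$ that steps $0,\ldots,N$ can be taken and that
\begin{equation}
 \sum_{k=1}^ND_k\le8\eps^2 .
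 \label{eq:variation}
\end{equation}
Note that \eqref{eq:variation} implies, for all $j\le N$,
\begin{equation}
 0\le\delta_j\le8\eps^2,\qquad\abs{b_j}\le12\eps^2,\qquad
 \abs{w_j}\le10\eps^2\le\frac1{40m},\qquad p_j\ge\frac25 .
 \label{eq:bounds}
\end{equation}

For $N=1$, we have $D_1=\delta_1=(\eps^2+w_0^2)/p_0\le4\eps^2$ and
$b_1=4\eps^2-\delta_1$. Thus $D_1+\abs{b_1}=4\eps^2$.

Now assume~\eqref{eq:variation} for $N-1$, so that step $N$ can be taken.
For $2\le k\le N$, subtract \eqref{eq:symmetric} at $k-1$ from
\eqref{eq:symmetric} at $k$, and multiply by $(-1)^k$. The result is
\begin{equation}
 b_k=(1-\eta_k)b_{k-1}+\frac{\rho_k}{p_{k-1}},\qquad
 \eta_k=\bigl(1-(-1)^m\bigr)\frac{\delta_{k-1}}{p_{k-1}}\in[0,1],
 \label{eq:damped}
\end{equation}
where
\[
 \rho_k=(-1)^m(b_{k-m}\delta_{k-m}-b_{k-1}\delta_{k-1})
   +(-1)^k\sum_{i=1}^{m-1}\omega^i(\delta_{k-i}^2-\delta_{k-i-1}^2).
\]
By~\eqref{eq:bounds}, for $j\le N-1$,
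\[
 \abs{b_j\delta_j-b_{j-1}\delta_{j-1}}\le20\eps^2D_j,\qquad
 \abs{\delta_j^2-\delta_{j-1}^2}\le16\eps^2D_j .
\]
Therefore $\abs{\rho_k}\le36\eps^2\sum_{i=1}^{m-1}\omega^iD_{k-i}$.
Using~\eqref{eq:small},
\[
 \sum_{k=2}^N\abs{\rho_k}\le36\eps^2K\cdot8\eps^2\le0.72\,\eps^2 .
\]
Applying~\eqref{eq:damped} twice, we find
\[
 D_k\le\eta_k\abs{b_{k-1}}+\tfrac52\abs{\rho_k}
    \le\abs{b_{k-1}}-\abs{b_k}+5\abs{\rho_k}.
\]
Summation gives $\sum_{k=1}^ND_k\le D_1+\abs{b_1}+3.6\,\eps^2<8\eps^2$,
which completes the induction.

The Wolfe condition holds at every step because $p_k>0$. The Armijo
condition~\eqref{eq:armijov} reads $1+\sigma\le(1+\omega)(1+2w_k)$. It holds
because $(1+\omega)/(1+\sigma)\ge1+1/(2m)$ and $2\abs{w_k}\le1/(20m)$.
Finally, $s_k$ lies in the span of the independent vectors $g_+$ and $g_-$,
and $\abs{g_\pm^Ts_k}\le h_k=\omega^{-k}h_0$. So $\sum\norm{s_k}<\infty$,
and $x_k$ converges to a point with first component zero.
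\end{proof}

For $m\ge2$, Theorem~\ref{thm:failure} cannot hold for all Armijo--Wolfe
line searches. If $v_1$ and $v_2$ are chosen small enough, then
$\gamma_1\delta_1^2/\gamma_2>1$, and \eqref{eq:ineq} shows that the run is
finite. Thus \eqref{eq:threshold} describes what can be guaranteed, and a
particular line search may succeed for larger $a$.

\section{General piecewise linear functions and norms}
\label{sec:general}

When more than two pieces meet, the scalar recurrence is no longer
available. We replace it by an inequality that is valid for every objective
function. Fix $m\ge2$, $0<\bar t\le1$ and $\Gamma\ge1$. We call a block of
iterations $J=\{i,\ldots,i+m-1\}$, with $i\ge m$, \emph{steady} if
\begin{equation}
 \prod_{k\in J}\min\{t_k,1\}\ge\bar t^{\,m}
 \qquad\text{and}\qquad
 \gamma_k\le\Gamma\gamma_j\quad(i-m<j\le k\le i+m).
 \label{eq:steady}
\end{equation}
With the bracketing line search, the first condition holds if the block uses
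at most $1+\log_2(1/\bar t)$ trial steps per iteration on average. The second
condition limits only increases of the scaling factor. Put
\[
 \eps_m(d):=\left(\frac{2d\,\Gamma^{1/m}\log(1+m^3\Gamma)}
                        {(1-c_2)\,\bar t\,m}\right)^{1/2},
\]
and let $\partial f$ denote the Clarke subdifferential.

\begin{theorem}
\label{thm:general}
Suppose that a run of scaled L-BFGS-$m$ has infinitely many steady blocks.
\begin{enumerate}
\item[(a)] If $f$ is continuous and piecewise linear with finitely many
pieces, not necessarily convex, and if $x_k\to\bar x$, then
\[
 \dist\bigl(0,\aff\partial f(\bar x)\bigr)\le
 \eps_m\bigl(1+\dim\partial f(\bar x)\bigr)\,\diam\partial f(\bar x).
\]
\item[(b)] If $f$ is a norm with $\mu\norm x\le f(x)\le G\norm x$, and if
$\eps_m(n)<\mu/(2G)$, then $x_k\to0$.
\end{enumerate}
\end{theorem}

The proof shows that the first term of~\eqref{eq:q} can only be a small
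fraction of $q_k$ on average. The determinant estimate used below is
familiar from recursive least squares; see Lai and Wei~\cite{LW1982}.

\begin{lemma}
\label{lem:block}
Let $J$ be a steady block whose gradients $g_k$, $k\in J$, span a space of
dimension at most $d$. Then
\begin{equation}
 \sum_{k\in J}\frac{\gamma_k\norm{z_{k-m,k}}^2}{q_k}
 \le2d\log(1+m^3\Gamma),
 \label{eq:share}
\end{equation}
and $\norm{z_{k-m,k}}\le\eps_m(d)\norm{y_k}$ for some $k\in J$.
\end{lemma}

\begin{proof}
For $k\in J$, let $M_k$ be the positive definite matrix obtained from
$\gamma_kI$ by the updates $j=k-m,\ldots,i-1$ alone. Define
\[
 u_k=z_{i,k}/\sqrt{q_k},\qquad \phi_k=M_ku_k,\qquad \theta_k=\phi_k^Tu_k .
\]
Let $\pi_k\in\R^J$ have entries $\alpha_{j,k}\sqrt{h_j/q_k}$ for $j<k$, and
zero entries for $j\ge k$. The $k$th term of~\eqref{eq:share} is at most
$\theta_k$, so it suffices to bound $\sum\theta_k$.

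For $k\le l$ in $J$, the number $g_k^TH_kz_{k,l}=-d_k^Tz_{k,l}$ equals $q_k$
if $l=k$ and zero otherwise. Expanding the updates $j=i,\ldots,k-1$ in
$H_k$, we get
\begin{equation}
 \phi_k^Tu_l+\pi_k^T\pi_l=
 \begin{cases}1,&l=k,\\0,&l>k.\end{cases}
 \label{eq:orthogonal}
\end{equation}
In particular $\theta_k\le1$, $\norm{\pi_k}\le1$, and
$\abs{\phi_k^Tu_l}\le1$ for $l\ge k$.

For $l<k$, write $z_{k-m,l}=z_{l-m,l}+\sum_{j=l-m}^{k-m-1}\alpha_{j,l}y_j$,
a sum of at most $m$ terms. Since $\norm{y_j}^2=h_j/\gamma_{j+1}$,
condition~\eqref{eq:steady} gives
\[
 \gamma_k\norm{z_{k-m,l}}^2\le m\Gamma\Bigl(\gamma_l\norm{z_{l-m,l}}^2
   +\sum_{j=l-m}^{k-m-1}h_j\alpha_{j,l}^2\Bigr).
\]
Adding $\sum_{j=k-m}^{i-1}h_j\alpha_{j,l}^2$ and using~\eqref{eq:q}, we find
$u_l^TM_ku_l\le m\Gamma$. By the Cauchy--Schwarz inequality for $M_k$, we
conclude that
\begin{equation}
 (\phi_k^Tu_l)^2\le m\Gamma\qquad\text{for all }k,l\in J.
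 \label{eq:entries}
\end{equation}

We now work in the span of the vectors $u_k$, which has dimension at most
$d$, and replace each $\phi_k$ by its projection onto that space. Let
\[
 Q=\frac1{m^3\Gamma}\sum_{l\in J}u_lu_l^T,\qquad
 S_k=Q+\sum_{l\in J,\ l\ge k}u_lu_l^T,\qquad
 C_{kl}=u_k^TS_{\min\{k,l\}}^{-1}u_l .
\]
With the convention $S_{i-1}^{-1}=0$, we have
$C_{kl}=\sum_{j=i}^{\min\{k,l\}}u_k^T(S_j^{-1}-S_{j-1}^{-1})u_l$. Each of
these differences is positive semidefinite, and hence so is the matrix $C$.
Also $\det S_{k+1}=(1-C_{kk})\det S_k$, so
\[
 \tr C\le\log\frac{\det S_i}{\det Q}\le L:=d\log(1+m^3\Gamma).
\]
Writing $u_k=S_kS_k^{-1}u_k$ gives
\[
 \theta_k=\sum_{l\ge k}(\phi_k^Tu_l)\,C_{kl}+\phi_k^TQS_k^{-1}u_k .
\]
By~\eqref{eq:orthogonal}, the sum over $k\in J$ of the first term is
\[
 \tr C-\frac12\sum_{k,l}(\pi_k^T\pi_l)\,C_{kl}
      -\frac12\sum_k\norm{\pi_k}^2C_{kk}\le\tr C,
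\]
because the trace of a product of two positive semidefinite matrices is
nonnegative. By~\eqref{eq:entries}, $\phi_k^TQ\phi_k\le1/m$. Since
$Q\preceq S_k$, the second term is therefore at most $\sqrt{C_{kk}/m}$, and
its sum over $k$ is at most $\sqrt{\tr C}$. Thus
$\sum\theta_k\le L+\sqrt L\le2L$, which proves~\eqref{eq:share}.

Finally, let $\eta=\min_{k\in J}\norm{z_{k-m,k}}/\norm{y_k}$.
By~\eqref{eq:basic}, $\gamma_{k+1}\norm{y_k}^2\ge(1-c_2)t_kq_k$. So the
$k$th term of~\eqref{eq:share} is at least
$(1-c_2)\eta^2t_k\gamma_k/\gamma_{k+1}$. The arithmetic--geometric mean
inequality and~\eqref{eq:steady} give
$m(1-c_2)\eta^2\,\bar t\,\Gamma^{-1/m}\le2L$, that is, $\eta\le\eps_m(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
In case~(a), $g_k\in\partial f(\bar x)$ for all large $k$. Then
$z_{k-m,k}\in\aff\partial f(\bar x)$ and
$\norm{y_k}\le\diam\partial f(\bar x)$ for all large $k$. Apply
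Lemma~\ref{lem:block} to a sufficiently late steady block.

In case~(b) we use the iterates as test vectors, as Xie~\cite{Xie2026} does
for full BFGS. Put $\tau_j=t_jq_j$, which tends to zero
by~\eqref{eq:armijo}. Since $g_j^Tx_j=f(x_j)$ and $f$ is convex,
\[
 y_j^Tx_{j+1}=f(x_{j+1})-f(x_j)+\tau_j\in[0,\tau_j].
\]
From~\eqref{eq:twoloop} and $s_j^Tz_{j,k}=0$ we get
$x_j^Tz_{j,k}=x_{j+1}^Tz_{j+1,k}-\alpha_{j,k}\,y_j^Tx_{j+1}$. Sum this over
$j=k-m,\ldots,k-1$, and use \eqref{eq:basic}, \eqref{eq:q} and the
Cauchy--Schwarz inequality:
\[
 f(x_k)\le\frac{f(x_{k-m})}{\mu}\,\norm{z_{k-m,k}}
   +\Bigl(\frac{q_k}{1-c_2}\sum_{j=k-m}^{k-1}\tau_j\Bigr)^{1/2}.
\]
By Lemma~\ref{lem:block}, each steady block contains an index $k$ with
$\norm{z_{k-m,k}}\le2G\eps_m(n)$. For this index, $t_k\ge\bar t^{\,m}$, so
$q_k\le\tau_k/\bar t^{\,m}$. Along these indices the last term above tends
to zero. Hence $f_\infty=\lim f(x_k)$ satisfies
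$f_\infty\le(2G\eps_m(n)/\mu)f_\infty$, and so $f_\infty=0$.
\end{proof}

The bound in~(a) depends on neither $n$ nor $c_1$. Among bounds independent
of $c_1$, its rate in $m$ is optimal up to the logarithm. To see this, take
$c_1=1/(2m)$ in Theorem~\ref{thm:failure}. Then $K_m\le3m$, so the slope
$\eps=1/(60\sqrt m)$ is allowed. Every block of the failing run is steady
with $\Gamma=1$ and $\bar t=1/3$, because $t_k=1/(\omega p_{k-1})$.

Part~(a) concerns the affine hull of the subdifferential, so it does not
assert approximate Clarke stationarity. This distinction also arises for
full BFGS, which can converge to a nonoptimal point with
$0\in\aff\partial f(\bar x)$; see~\cite{Xie2026}. We do not know whether the
hypothesis on steady blocks can be removed from Theorem~\ref{thm:general}.

\section{Failure of scaled L-BFGS-1 near a nonsmooth minimizer}
\label{sec:memoryless}

Let $f=\max\{f_1,f_2\}$, where $f_1,f_2:\R^n\to\R$ are convex with locally
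Lipschitz gradients. Suppose that
\begin{equation}
 f_1(x^*)=f_2(x^*),\qquad \nabla f_1(x^*)=\lambda e,\qquad
 \nabla f_2(x^*)=-(1-\lambda)e,
 \label{eq:nondegenerate}
\end{equation}
with $e\ne0$ and $0<\lambda<1$. Then $x^*$ minimizes $f$. We call it
\emph{nondegenerate} if it is also the only minimizer. Let $\Pi$ be the
orthogonal projection onto $e^\perp$, the tangent space of the kink at
$x^*$.

\begin{theorem}
\label{thm:memoryless}
Assume~\eqref{eq:nondegenerate}. There are constants $C,\zeta_0>0$ with the
following property. If $f_1(x_0)\ne f_2(x_0)$ and
$\zeta:=\norm{x_0-x^*}\le\zeta_0$, then scaled L-BFGS-1 with the bracketing
line search generates an infinite sequence that converges to a point
$\bar x$ with
\[
 \norm{\bar x-x^*-\Pi(x_0-x^*)}\le C\zeta^2 .
\]
In particular, if $x^*$ is nondegenerate and
$\norm{\Pi(x_0-x^*)}>C\zeta^2$, then $\bar x$ is not optimal.
\end{theorem}

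\begin{proof}
We may assume that $x^*=0$, $f(0)=0$ and $\norm e=1$. Rescaling $f$ affects
only the first line search, and the argument allows any Armijo--Wolfe first
step. Put $v_k=\abs{f_1(x_k)-f_2(x_k)}$ and $\xi_k=s_k/h_k$. Let
$\lambda_k=\lambda$ if $f_1$ is active at $x_{k+1}$, and
$\lambda_k=1-\lambda$ otherwise.

\emph{A pair of trapping intervals.}
For $0<\ell<1$, define
\begin{align*}
 I_\ell&=[\,0.55\,\ell,\ \ell+0.2(1-\ell)\,],\\
 \Phi_\ell(p)&=1-p-\frac{(p-\ell)^2}{p}
             =1-\ell-\Bigl(2-\frac\ell p\Bigr)(p-\ell).
\end{align*}
The function $\Phi_\ell$ is concave for $p>0$, with maximum
$1-(2\sqrt2-2)\ell<1-0.8\,\ell$. Its values at the left and right endpoints
of $I_\ell$ are at least $1-\ell$ and $0.6(1-\ell)$ respectively. Hence
$\Phi_\ell$ maps $I_\ell$ into the interior of $I_{1-\ell}$.

\emph{The first step.}
The direction $d_0$ is parallel to $e+O(\zeta)$ and points toward the kink,
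which it crosses transversally. The acceptable steps form an interval that
begins at the crossing, so the line search terminates. Since
$f(x)\ge\min\{\lambda,1-\lambda\}\abs{e^Tx}$, we have $\norm{s_0}=O(\zeta)$
and $v_0,v_1\le C_1\zeta$, where $C_1$ depends only on $\lambda$. Moreover
\[
 p_0=\lambda_0+O(\zeta),\qquad \xi_0=\pm e+O(\zeta),\qquad
 h_0=(v_0+v_1)(1+O(\zeta)).
\]

Below we choose $\beta\in(0,1)$, depending only on $\lambda$ and $c_1$. Put
$C_0=4C_1\beta^{-3}$. We prove by induction that, if $\zeta_0$ is small
enough, every step exists, crosses the kink, and satisfies
\begin{equation}
 p_k\in I_{\lambda_k},\qquad h_k\le C_0\zeta\beta^{k/3},\qquad
 \norm{\xi_k}\le2\beta^{-k/6}.
 \label{eq:induction}
\end{equation}
This holds for $k=0$. Assume it for all $j<k$. Then
$\norm{s_j}\le2C_0\zeta\beta^{j/6}$ and $h_j\norm{\xi_j}^2\le4C_0\zeta$ for
$j<k$, and $x_0,\ldots,x_k$ are $O(\zeta)$. Here and below, the implied
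constants may depend on $\beta$, but not on $k$ or $x_0$.

\emph{One iteration.}
Write $p,h,\xi,y,\ell$ for
$p_{k-1},h_{k-1},\xi_{k-1},y_{k-1},\lambda_{k-1}$. With a common choice of
sign, $y=\pm e+O(\zeta)$ and $z:=g_k-py=\pm(\ell-p)e+O(\zeta)$. The update
formula gives
\begin{equation}
 d_k=-h\left[\frac{z}{\norm y^2}
      +\Bigl(p-\frac{y^Tz}{\norm y^2}\Bigr)\xi\right].
 \label{eq:direction}
\end{equation}
By \eqref{eq:q} and~\eqref{eq:basic},
\[
 g_k^Td_k=-ph\bigl(1-\Phi_\ell(p)+O(\zeta)\bigr),\qquad
 g_{k-1}^Td_k=ph\bigl(\Phi_\ell(p)+O(\zeta)\bigr).
\]
Both $\norm{s_{k-1}}$ and $\norm{d_k}$ are $O(h\norm\xi)$, and
$h^2\norm\xi^2=O(\zeta h)$. The gradients of the pieces are locally
Lipschitz. So the same two expressions give the slopes of the active and the
inactive piece along $x_k+td_k$, for all $0\le t\le4/p$.

Convexity of the pieces gives $v_k\le h$. Hence the ray crosses the kink at
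some $t_k^c\le2/p$. For $t\le t_k^c$, the Armijo condition holds and the
Wolfe condition fails. For $t_k^c<t\le4/p$ the Wolfe condition holds, and the
Armijo condition holds on an initial part of this interval. The line search
therefore terminates, and
\begin{equation}
 \text{either}\quad t_k^c<t_k\le1,\quad\text{or}\quad
 2^{i-1}\le t_k^c<t_k\le2^i\ \text{ for some integer }i\ge1 .
 \label{eq:bracket}
\end{equation}
We obtain $p_k=\Phi_\ell(p)+O(\zeta)$, so $p_k\in I_{\lambda_k}$. Also, up
to factors $1+O(\zeta)$,
\begin{equation}
 h_k=t_kph=v_k+v_{k+1},\qquad v_k=t_k^cph,\qquad
 v_{k+1}\le(1-c_1)(1-p_k)h_k .
 \label{eq:approximate}
\end{equation}

\emph{Decay of the steps.}
We require $\beta^2$ to exceed every point of $I_\lambda\cup I_{1-\lambda}$.
Put $N_k=\max\{v_k,\beta v_{k-1}\}$. If $t_k\le1$, then
\eqref{eq:approximate} gives $v_k+v_{k+1}\le\beta^2(v_{k-1}+v_k)$. Hence
$v_{k+1}\le\beta^2v_{k-1}$ and $N_{k+1}\le\beta N_k$. The last inequality
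also holds if $v_{k+1}\le\beta v_k$. In the remaining case we call step $k$
\emph{flat}. For a flat step $t_k\le2t_k^c$, so
\[
 \beta v_k<v_{k+1}\le(1+O(\zeta))v_k,\qquad N_{k+1}\le(1+O(\zeta))N_k .
\]

Suppose that $1\le j<k$, that $\lambda_j\ge1/2$, and that steps $j$ and
$j+1$ are both flat. Neglect errors that are $O(\zeta)$ or at most a
multiple of $1-\beta$ depending only on $\lambda$. Then
\eqref{eq:approximate} gives
\[
 p_j\le1-\frac1{2(1-c_1)},\qquad t_{j+1}p_j=1,\qquad t_{j+1}=2t_{j+1}^c .
\]
By~\eqref{eq:bracket}, $t_{j+1}$ is then a power of two up to such errors,
and so is $p_j$. But $p_j\ge0.55\lambda_j\ge0.275$, so $p_j$ lies between
$1/4$ and $1/2$ and is bounded away from both. If $\beta$ is fixed close
enough to $1$, and $\zeta_0$ is then taken small enough, this is a
contradiction.

At least every second index has $\lambda_j\ge1/2$. It follows that
$N_{k+1}\le N_1\beta^{k/2-1}(1+O(\zeta))^k\le C_1\zeta\beta^{k/3-1}$. Since
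$h_k\le4N_{k+1}/\beta$, the second bound in~\eqref{eq:induction} holds.

\emph{Motion along the kink.}
Put $\mu_k=2-\ell/p$, which lies in $[0.18,2]$. From~\eqref{eq:direction},
\eqref{eq:approximate} and the second formula for $\Phi_\ell$,
\begin{align*}
 \Pi\xi_k&=-(\mu_k+O(\zeta))\,\Pi\xi_{k-1}+O(\zeta),\\
 p_k-\lambda_k&=-\mu_k(p_{k-1}-\lambda_{k-1})+O(\zeta).
\end{align*}
The same multiplier occurs in both lines, so the boundedness of $p_k$ limits
the growth of $\Pi\xi_k$. To make this precise, fix a small $\eta>0$ and put
$P_k=\max\{\abs{p_k-\lambda_k},\eta\}\in[\eta,1]$. If $P_{k-1}>\eta$, then
$\mu_kP_{k-1}\le P_k+O(\zeta)$. Otherwise $\mu_k\le1+\eta/p$ and
$P_{k-1}\le P_k$. Choosing first $\eta$ and then $\zeta_0$ small enough, we
get in both cases
\[
 \frac{\norm{\Pi\xi_k}}{P_k}\le
 \beta^{-1/6}\,\frac{\norm{\Pi\xi_{k-1}}}{P_{k-1}}+O(\zeta).
\]
Since $\Pi\xi_0=O(\zeta)$, it follows that
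$\norm{\Pi\xi_k}=O(\zeta\beta^{-k/6})$. Moreover $y_k^T\xi_k=1$ gives
$\abs{e^T\xi_k}\le1+O(\zeta)\norm{\xi_k}$. Together these prove the last
bound in~\eqref{eq:induction}, and the induction is complete.

The steps are summable, so $x_k$ converges to a point $\bar x=O(\zeta)$, and
\[
 \norm{\Pi(\bar x-x_0)}\le\sum_{k\ge0}h_k\norm{\Pi\xi_k}=O(\zeta^2).
\]
Finally $f_1(\bar x)=f_2(\bar x)$, which gives $e^T\bar x=O(\zeta^2)$.
\end{proof}

To first order, then, scaled L-BFGS-1 only projects the starting point onto
the kink. In a ball of radius $\zeta$ about a nondegenerate $x^*$, the
proportion of starting points from which it can converge to $x^*$ is
$O(\zeta^{n-1})$. This applies, for example, to
$f(x)=\abs{x^{(1)}}+(x^{(2)})^2$, on which every infinite Armijo--Wolfe run
of full BFGS converges to the minimizer~\cite{Xie2026}.

\end{document}
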